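# Counting the orders in ordered median problems on networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nickel and Puerto reduce the ordered median problem on a network to classical median problems, one for each order in which a location ranks the demand nodes. We determine how many orders $s$ equally weighted demand nodes can have when the network may contain any number of other nodes. For planar networks the maximum is $2^s$ up to a polynomial factor. For a minor-closed class of graphs it is either polynomial, or $2^s$ up to a polynomial factor, or exponential with a base above $2.21$, or $s!$, and we characterize the four cases. For fixed numbers $N$ of facilities and $q$ of distinct demand weights, the planar base is exactly $2qN$.

**Keywords:** Location, networks, ordered median, Voronoi partition, graph minors.

## 1 Introduction

The ordered median function of Nickel and Puerto [14] contains the median, center and cent-dian criteria of network location. Once the order of the weighted distances is fixed, it becomes a classical median function, to which Hakimi's theorem [7] applies. For one facility, [14] therefore subdivides the network according to this order, refining the Voronoi partition of [8]. For several facilities, the argument ranges over all permutations of the nodes.

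In this paper we determine how far the list of permutations can be shortened.

Let $G=(V,E)$ be a simple undirected graph with positive edge lengths, connected unless stated otherwise. Let $d$ be the shortest path distance between its points. Nodes have weights $w_v\ge0$. Those of positive weight are the *demand nodes*, and they form a set $S$ of size $s\ge3$. The network is *unweighted* if $w=1$ on $S$.

For a set $X$ of at most $N$ points put $d(u,X)=\min_{x\in X}d(u,x)$. The *order* of $X$ lists $S$ by nondecreasing $w_ud(u,X)$, with ties broken by a fixed numbering of $S$. It is *strict* if there are no ties. Writing $d_{(k)}(X)$ for the $k$-th smallest of these values, the ordered median function is

$$M_\lambda(X)=\sum_{k=1}^s\lambda_k d_{(k)}(X),\qquad \lambda\ge0 .$$

Nodes of weight zero are left out because they contribute nothing. As in [14], the problem of minimizing $M_\lambda$ is denoted by $N/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$.

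The proof of Theorem 3.1 of [14] uses, for nonincreasing $\lambda$, the identity

$$M_\lambda(X)=\min_\pi\sum_{k=1}^s\lambda_kw_{\pi(k)}d(\pi(k),X),\tag{1}$$

where $\pi$ runs over all listings of $S$. For nondecreasing $\lambda$ it holds with a maximum. Only the orders that actually occur are needed in (1). If $\lambda$ is strictly monotone, the rearrangement inequality shows that no strict order that occurs can be omitted.

For one facility, counting equilibrium points gives $O(|E|s^2)$ orders [10, 14]. This says little about a large road network with few demand nodes. Bounds in terms of $s$ alone are known in the unweighted case for trees, where the maximum is $\binom s2+1$ (Skala [21]), and for the Euclidean plane, where it is $\Theta(s^4)$ (Good and Tideman [6]). For graphs with an excluded minor, a bound $2^{O(s)}$ follows routinely from the VC-dimension of balls [1, 3]. We know of no earlier exponential lower bound for planar networks and no determination of the base. The exponential bound of Puerto and Rodríguez-Chía [16] concerns a different quantity, the number of candidate points when the number of facilities grows.

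We prove that the maximum for unweighted planar networks lies between $s\,2^{s-2}$ and $s^6\,2^{s-1}$. Moreover, $\Omega(2^s/\sqrt s)$ different orders can occur at unique optimal solutions as a single entry of $\lambda$ varies. We then find all minor-closed classes for which the base is $2$. They include the graphs without a $K_7$ minor, but not those without a $K_8$ minor. Our examples have exponentially many nodes of weight zero, as the bound $O(|E|s^2)$ requires for one facility. They bound the number of orders, not running times.

Section 2 treats one facility in the plane and on other surfaces. Section 3 classifies the minor-closed classes. Section 4 allows several facilities and unequal weights, and Section 5 concludes.

## 2 Orders of $1/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$ on planar networks

We first show how one network can imitate many length functions on a small graph. (Grids are used for a related purpose in [2].)

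Let $F$ be a connected graph with length functions $l_1\ge\dots\ge l_m$, compared edge by edge, and let the total $l_1$-length be at most $1$. Any finite sequence of length functions has this form after each is multiplied by a suitable positive constant. The *stack* consists of copies $F_1,\dots,F_m$ of $F$, with lengths $l_i$ on $F_i$, and of connecting edges $v^iv^{i+1}$ of length $1$ between consecutive copies of each node $v$. It is planar if $F$ is a path or a cycle.

**Lemma 2.1** *If $d_i$ is the distance in $(F,l_i)$, then in the stack $d(v^i,u^1)=i-1+d_i(v,u)$.*

**Proof.** This length is attained by going to $u^i$ inside $F_i$ and then along connecting edges. A path that visits $F_{i+1}$ uses at least $i+1$ connecting edges and is longer. Any other path uses at least $i-1$ connecting edges. Its remaining edges project to a walk from $v$ to $u$ in $F$, and each is at least as long as under $l_i$. □

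**Theorem 2.2** *For every $s\ge3$ there is an unweighted planar network, with all $s$ demand nodes on one face, whose nodes have at least $s\,2^{s-2}$ strict orders.*

**Proof.** Let $F$ be a cycle on $s$ nodes. There are $s\,2^{s-2}$ listings $u_1,\dots,u_s$ in which every initial segment is an arc of $F$; these are the rankings single-peaked on a circle [15]. Given such a listing, give each edge $u_ju_k$ of $F$ the length $|j-k|$. Every $u_k$ with $k>1$ has an earlier neighbour, so its distance from $u_1$ is $k-1$.

Rescale and stack these length functions, and let the nodes of $F_1$ be the demand nodes. By Lemma 2.1, the $i$-th listing is the strict order of the copy in $F_i$ of its first node. □

One might hope that few orders occur at optimal solutions. This fails even for increasing $\lambda$.

**Theorem 2.3** *Let $s=2n\ge4$ and $m=\binom{s-2}{n-1}$. There is an unweighted planar network with $s$ demand nodes and with nodes $x_1,\dots,x_m$ such that*

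1. *the $x_i$ rank their $s-2$ nearest demand nodes without ties and in pairwise different ways;*
2. *each $x_i$ is the unique minimizer of $M_\lambda$ for some strictly increasing $\lambda=(1,2,\dots,s-1,\Lambda)$.*

**Proof.** Take two paths $a_1\dots a_n$ and $b_1\dots b_n$. There are $m$ ways to interleave $a_1,\dots,a_{n-1}$ with $b_1,\dots,b_{n-1}$. Let $r_i(u)$ be the position of $u$ in the $i$-th of them, and put $r_i(a_n)=r_i(b_n)=s-1$.

Let $\varepsilon_i=s^{-i}$ and $l_i(uv)=\varepsilon_i|r_i(u)-r_i(v)|$. On each path $l_1\ge\dots\ge l_m$, and the total $l_1$-length is below $1$. Stack the two paths separately and put the demands on their first copies.

Let $L=2m+1$. For $c\in\{a,b\}$ join a new node $x_i$ to $c_1^i$ by an edge of length

$$L-(i-1)+\varepsilon_i^2/s^2-\varepsilon_i\bigl(s-1-r_i(c_1)\bigr)\ \ge\ m+1 .$$

The network is planar, since the $x_i$ can be drawn between the two grids. A path from $x_i$ to a demand node uses one new edge or at least three. In the second case it is longer than $L+1$. Lemma 2.1 therefore gives

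$$d(x_i,u^1)=L+\varepsilon_i^2/s^2-\varepsilon_i\bigl(s-1-r_i(u)\bigr),$$

which proves Part 1.

Put $\sigma=\sum_k\lambda_k$ and $\kappa=\sum_{k=1}^{s-2}k(s-1-k)\ge1$. Then

$$M_\lambda(x_j)=\sigma L+\sigma\varepsilon_j^2/s^2-\kappa\varepsilon_j .$$

Fix $i$ and choose $\Lambda$ so that $\sigma=\kappa s^2/(2\varepsilon_i)$. The right side is then a quadratic in $\varepsilon_j$ with its unique minimum at $\varepsilon_i$. Also $\sigma\ge s^3/2$, so $\Lambda>\binom s2=\lambda_1+\dots+\lambda_{s-1}$.

Let $y$ be a point other than $x_1,\dots,x_m$, say on the side of the $a$-grid. A shortest path from $y$ to $b_n^1$ passes through some $x_j$. Put $t=d(y,x_j)>0$. Since $b_n^1$ is a farthest demand node from $x_j$, we have $d_{(s)}(y)\ge d_{(s)}(x_j)+t$. For all $k$ we have $d_{(k)}(y)\ge d_{(k)}(x_j)-t$. Hence $M_\lambda(y)>M_\lambda(x_j)$, and Part 2 follows. □

We turn to upper bounds. A *triple* is a three-element subset of $S$. A member $u$ of a triple *wins* it at $x$ if $u$ is strictly closer to $x$ than the other two members. Weights play no role here, and disconnected networks are allowed, with infinite distances. A set $Y$ of nodes is a *zone* if every triple has a member that wins it at no node of $Y$. In voting theory this is Sen's condition that some alternative of each triple is never best [20], and the count in Part 2 below is familiar there.

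**Lemma 2.4**

1. *Given a network with any weights, and given $N$, one can subdivide edges and move each demand to a new leaf so that every order of at most $N$ points becomes the strict order of at most $N$ nodes.*
2. *Let $Y$ be a zone and $R\subseteq S$. At most two members of $R$ are the unique nearest member of $R$ at some node of $Y$. In an unweighted network the nodes of $Y$ therefore have at most $2^{s-1}$ strict orders.*

**Proof.** Choose one set of points for each order and make these points nodes. Move the demand of the $k$-th demand node $u$ to a leaf at distance $k\delta/w_u$ from $u$. For small $\delta>0$ this breaks the ties as prescribed and keeps all strict inequalities.

In Part 2, three such members would each win the triple that they form somewhere in $Y$. So each position of a strict order has at most two possibilities once the earlier ones are known, and the last has one. □

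The cell in which a demand node wins a triple may have a very complicated boundary. The next proof avoids these boundaries by cutting the surface along shortest paths. The dual Voronoi diagram and its spokes are standard tools [5, 13]; we overlay the spokes of all triples.

**Theorem 2.5** *If a network, connected or not, embeds in a closed surface $\Sigma$ of Euler genus $g$, then its nodes can be covered by $(g+1)^2s^6$ zones.*

**Proof.** Add nodes and very long edges to obtain a triangulation of $\Sigma$. Then perturb the lengths slightly to make them linearly independent over $\mathbb Q$. Every win at an original node is preserved, so it suffices to treat the new network. In it every triple has a winner at every node. Shortest paths are unique, so two of them meet in a path or not at all.

Draw the dual graph, with a centre in each triangle. Also draw a segment from each centre to each corner of its triangle. Around a centre, segments and dual edges alternate.

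Fix a triple $\tau$. If $u$ wins $\tau$ at $x$, it wins at every node of the shortest path from $x$ to $u$. These paths form a tree $T_u$, and the three trees partition the nodes. Delete the dual edges that cross tree edges. The remaining dual graph has three faces, each an open disc containing one tree, and it is therefore connected.

Repeatedly delete dual vertices of degree one, and call the result $D$. It still has three such faces. By Euler's formula it has $g+1$ more edges than vertices. All its degrees are $2$ or $3$, so exactly $2g+2$ vertices have degree $3$. Call them *forks*. They cut $D$ into open arcs.

From each fork follow each of its three segments to a node, and continue along the shortest path to the winner at that node. Let $H_\tau$ be the union of these $6g+6$ *spokes*. It meets $D$ only in the forks.

*Claim: the closure of each face of $H_\tau$ misses one of the three trees.*

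Cut $\Sigma$ along $D$ into three closed polygons $\Delta_u$, where $T_u$ lies in the interior of $\Delta_u$. The corners of the polygons come from the forks, and each arc gives two sides. Exactly one spoke starts at each corner of $\Delta_u$, and it runs through the interior to $u$. Any two corners are thus joined through the interior by a path in $H_\tau$. By the Jordan curve theorem, a component of $\Delta_u\setminus H_\tau$ contains at most one side.

The faces of $H_\tau$ arise by gluing these components along the arcs. Each face therefore consists of at most two components, and it misses the interior of some polygon. That interior is open, so the closure of the face misses it too. This proves the claim.

Let $H$ be the union of all $H_\tau$. Each face of $H$ lies in a face of every $H_\tau$. By the claim, the nodes in its closure form a zone. These zones cover all nodes.

It remains to count the faces. The graph $H$ consists of $K=(6g+6)\binom s3\le(g+1)s^3$ shortest paths and at most $K$ segments. The $j$-th path meets the union of the earlier ones in at most $j-1$ components, so adding it raises the cycle rank by at most $j-1$. Each segment raises it by at most one. The number of faces of an embedded graph is at most its cycle rank plus one, because a forest has one face and a new edge creates at most one more. Thus $H$ has at most $1+K+\binom K2\le K^2$ faces. □

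Subdividing edges and adding leaves preserve embeddability. Lemma 2.4 and Theorems 2.2 and 2.5 give the following.

**Corollary 2.6** *The points of an unweighted network of Euler genus $g$ have at most $(g+1)^2s^6\,2^{s-1}$ orders. For unweighted planar networks the maximum lies between $s\,2^{s-2}$ and $s^6\,2^{s-1}$.*

The polynomial dependence on $g$ is used in the next section, where the genus grows with $s$.

## 3 Extension to minor-closed classes

For a class $\mathcal C$ of graphs, let $f_{\mathcal C}(s)$ be the largest number of orders of single points in an unweighted network with $s$ demand nodes and with graph in $\mathcal C$.

The *shallow vortex grid* $\Gamma_t$ of Thilikos and Wiederrecht [22] is obtained from the Cartesian product of a cycle of length $4t$ and a path on $t$ nodes. The first copy of the cycle is divided into blocks of four consecutive nodes $c_1,c_2,c_3,c_4$, and the edges $c_1c_3$ and $c_2c_4$ are added in each block. Every planar graph is a minor of some $\Gamma_t$.

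**Theorem 3.1** *Let $\mathcal C$ be a minor-closed class.*

1. *If $\mathcal C$ omits a planar graph, then $f_{\mathcal C}(s)\le s^{O(1)}$.*
2. *If $\mathcal C$ contains all planar graphs but omits some $\Gamma_t$, then $s\,2^{s-2}\le f_{\mathcal C}(s)\le s^{O(1)}2^s$.*
3. *If $\mathcal C$ contains all $\Gamma_t$ but omits $K_h$, then $24^{\lfloor s/4\rfloor}\le f_{\mathcal C}(s)\le(44h)^s$.*
4. *If $\mathcal C$ contains all graphs, then $f_{\mathcal C}(s)=s!$.*

*The implied constants depend only on $\mathcal C$.*

Note that $24^{1/4}>2.21$. The boundary between Parts 2 and 3 is also the one at which counting perfect matchings becomes #P-complete [22].

In a tree decomposition $(T,\beta)$, the *adhesion sets* are the intersections of adjacent bags. The *torso* at $t$ is the graph induced by $\beta(t)$, with the adhesion sets at $t$ made into cliques. We use two published structure theorems.

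**(A)** [18] The graphs that exclude a fixed planar minor have bounded treewidth.

**(B)** [22, Theorem 7 of the arXiv version] For every $t$ there are $a$ and $g$ such that every graph without a $\Gamma_t$ minor has a tree decomposition in which each torso has Euler genus at most $g$ after the deletion of at most $a$ nodes.

The first lemma is known. It is the VC-dimension argument of [1, 3], with offsets as in [11, 12]. We prove the form that we need.

**Lemma 3.2** *Let $G$ be connected with no $K_h$ minor. Let $u_1,\dots,u_n$ be nodes, not necessarily distinct, and let $\varphi_1,\dots,\varphi_n\in\mathbb R$. There are at most $\Phi(n)=\sum_{j<h}\binom nj$ sets of the form $\{i:d(u_i,x)+\varphi_i<\rho\}$ with $x\in V$ and $\rho\in\mathbb R$.*

**Proof.** Otherwise, by Sauer's lemma [19], there is a set $I$ of $h$ indices all of whose subsets are intersections of $I$ with such sets. Assign each node $x$ to the least $i\in I$ minimizing $d(u_i,x)+\varphi_i$. The singletons show that all $h$ cells are nonempty. Cell $i$ contains all shortest paths from its nodes to $u_i$, so it is connected.

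If $x$ cuts out the pair $\{i,j\}$, then shortest paths from $x$ to $u_i$ and $u_j$ stay within cells $i$ and $j$. These two cells are therefore adjacent, and the cells form a $K_h$ minor. □

For $Z\subseteq V$, the *$Z$-type* of a node $x$ is the set of pairs $(z,\tau)$, with $z\in Z$ and $\tau$ a triple, such that

$$d(x,z)+d(z,\tau)=d(x,\tau)<\infty .$$

We say that $Z$ *screens* $x$ if every path from $x$ to $S$ meets $Z$.

**Lemma 3.3** *Let $G$, connected or not, have no $K_h$ minor, and put $p=s^{3h}$.*

1. *There are at most $p^{|Z|}$ different $Z$-types.*
2. *Nodes that are screened by $Z$ and have the same $Z$-type have the same winners.*
3. *Let $G'$ arise by deleting all edges incident with $Z$. A zone of $G'$ whose nodes have the same $Z$-type in $G$ is a zone of $G$.*

**Proof.** For Part 1 it suffices to take $Z=\{z\}$. Nodes outside the component of $z$ have empty type. Inside it, apply Lemma 3.2 with one index for each pair $(u,\tau)$ such that $u\in\tau$ lies in this component, and with offset $-d(z,\tau)$. For a triple meeting the component, $(z,\tau)$ belongs to the type of $x$ exactly when no $u\in\tau$ satisfies $d(u,x)-d(z,\tau)<d(x,z)$. There are fewer than $s^3$ indices, and hence at most $s^{3(h-1)}+1\le p$ types.

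If $(z,\tau)$ is in the type of $x$, then every member of $\tau$ nearest to $z$ is nearest to $x$. Conversely, suppose that a shortest path from $x$ to a nearest member $u$ of $\tau$ meets $z\in Z$. Then $(z,\tau)$ is in the type and $u$ is nearest to $z$. So the type of a screened node determines its nearest reachable members of every triple. This proves Part 2.

For Part 3 fix $\tau$. If the common type contains some $(z,\tau)$, then a member that wins $\tau$ at a node of the set must be the unique member nearest to $z$. So at most one member wins. If the type contains no such pair, shortest paths to winners avoid $Z$. Every win of $\tau$ on the set in $G$ is then also a win in $G'$. □

Call a simple graph *$g$-clean* if it has no $K_4$ subgraph and embeds in a surface of Euler genus at most $g$ so that every triangle is the boundary of a face. Subgraphs inherit this property. The following refinement is of a standard kind.

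**Lemma 3.4** *A graph with a decomposition as in (B) has a tree decomposition in which each torso is $g$-clean after the deletion of at most $a+3g+4$ nodes.*

**Proof.** First let $J$ be embedded in a surface $\Sigma$ of Euler genus $\gamma\le g$. We show by induction on the number of nodes that $J$ has such a decomposition with at most $3\gamma+4$ deletions per torso. This is trivial for at most four nodes.

Suppose some triangle does not separate $\Sigma$. Cutting along it and capping the holes embeds the rest of $J$ in a surface of smaller Euler genus. Decompose the rest and add the three nodes to every bag.

Suppose some triangle separates $\Sigma$ and has nodes on both sides. Decompose each side together with the triangle, and join two bags that contain the triangle.

In the remaining case every triangle has a side without nodes. This side is a face because $J$ is simple. The four faces belonging to a $K_4$ would close up to form all of $\Sigma$, which is impossible with more than four nodes. So $J$ is $g$-clean.

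Now apply this to each torso from (B) without its deleted nodes, and add those nodes to all resulting bags. Each original adhesion set is a clique in both of its torsos, so it lies in a new bag on either side. Join the trees at these bags. The torsos of the combined decomposition are subgraphs of those just constructed. □

The next example supplies the lower bound in Part 3. For $k=2$ its graph is a ring blowup in the sense of Curticapean and Xia [4]. Such blowups are related to shallow vortex grids in [22, Section 3.4], and linear bounds on the clique minors created by a vortex are due to Joret and Wood [9]. We check both facts directly for our graphs.

**Lemma 3.5** *For all $k,n\ge1$ there is an unweighted network with $2kn$ demand nodes, at least $((2k)!)^n$ strict orders and no $K_{8k+5}$ minor. For $k=2$ its graph is a minor of some $\Gamma_t$.*

**Proof.** Let $m=((2k)!)^n$. In the Euclidean plane put $x_i=(-i,0)$ for $1\le i\le m$ and $z_j^\pm=(j,\pm1)$ for $1\le j\le n$. Call the points $z_j^\pm$ *terminals*. Draw all segments from an $x_i$ to a terminal and make every crossing a node. This gives a plane network $G_0$ with Euclidean lengths, whose terminals lie on the outer face and are pairwise nonadjacent.

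Each segment is the unique shortest path between its ends. Choose $\mu>0$ so that every other walk between them is longer by at least $\mu$, and so that $|x_iz_{j+1}^+|-|x_iz_j^+|\ge\mu$ for all $i$ and $j<n$.

Replace each terminal by $k$ copies with the same neighbours. These are the demand nodes. The $2k$ copies of $z_j^+$ and $z_j^-$ form group $j$. Assign to $x_1,\dots,x_m$ the $m$ ways of ordering all groups, and let $r_i(u)$ be the position of $u$ within its group in the way assigned to $x_i$.

Let $u$ be a copy of a terminal $z$. It has one edge for each segment $x_iz$. Lengthen this edge by $\mu r_i(u)/(2k+1)$. A path from $x_i$ to $u$ projects to a walk in $G_0$ that is no longer, so

$$d(x_i,u)=|x_iz|+\mu\,r_i(u)/(2k+1).$$

Since $|x_iz_j^+|=|x_iz_j^-|$, the nodes $x_i$ have $m$ different strict orders.

Consider a clique minor of this graph. At most four branch sets contain no demand node, because $G_0$ is planar. Delete these sets and all unused nondemand nodes. In each other branch set, contract every component formed by its nondemand nodes. The same operations turn $G_0$ into a plane graph in which every nonterminal is adjacent to a terminal.

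Adding a node joined to all terminals gives a planar graph of radius at most $2$. Planar graphs of radius $r$ have treewidth at most $3r+1$ [17], so there is a decomposition with bags of size at most $8$. Restoring the copies gives bags of size at most $8k$. The clique minor thus has at most $8k+4$ branch sets.

Finally let $k=2$, and draw $G_0$ in a disc with its terminals on the boundary. Let a terminal have neighbours $y_1,\dots,y_m$ in rotational order. Replace it by $4m$ consecutive boundary nodes $c_{i,1},\dots,c_{i,4}$, $1\le i\le m$. Join $y_i$ to $c_{i,2}$ and $c_{i,3}$, and for $i<m$ add the edges $c_{i,3}c_{i+1,2}$ and $c_{i,4}c_{i+1,1}$. Do this for every terminal.

The graph is still drawn in the disc without crossings. It is therefore a minor of a large grid, with its boundary nodes represented by consecutive nodes of the first row. Place this grid in a large $\Gamma_t$ so that the blocks of four agree. This supplies the edges $c_{i,1}c_{i,3}$ and $c_{i,2}c_{i,4}$.

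The nodes replacing a terminal now form two disjoint paths. For every $i$, each path contains one of $c_{i,2}$ and $c_{i,3}$. Contracting the paths gives the two copies of the terminal. □

**Proof of Theorem 3.1.** For Part 4, stack $s!$ length functions on a star, one for each ranking of its leaves by the centre. The other lower bounds are Theorem 2.2 and Lemma 3.5 with $k=2$. If $4$ does not divide $s$, add demands at arbitrary further nodes.

For the upper bounds, fix $h\ge5$ with $K_h\notin\mathcal C$. The operations of Lemma 2.4 create no $K_h$ minor. They also preserve the conclusions of (A) and (B), since they only require new bags of size at most three. So it suffices to count strict orders of nodes.

*Part 3.* We may assume $s\ge h$. Let $b$ be the largest integer with $2^bh\le s$. Describe an order by its first half, then by the first half of each half, and so on for $b$ rounds. Finally list each remaining set, which has at most $2h$ elements.

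By Lemma 3.2, a set of size $n\ge h$ has at most $\Phi(n)\le(en/h)^h$ possible first halves. After $b-j$ rounds there are at most $s/(2^jh)$ sets, each of size at most $2^{j+1}h$. The number of orders is therefore at most

$$(2h)^s\prod_{j\ge1}\bigl(2^{j+1}e\bigr)^{s/2^j}=(16eh)^s\le(44h)^s .$$

*A cover used in Parts 1 and 2.* Let $(T,\beta)$ be a tree decomposition. For each demand node mark a node of $T$ whose bag contains it. Root $T$ and close the marked set under lowest common ancestors. The resulting set $W$ has at most $2s$ elements. Every component of $T-W$ has at most two neighbours in $W$, and fewer than $2s$ components have two.

For a component $C$ with two neighbours, let $Y_C$ be the union of its bags. Its nodes are screened by the union of two adhesion sets. For $t\in W$, let $Y_t$ be the union of $\beta(t)$ and the bags of all components whose only neighbour is $t$. Its nodes are screened by $\beta(t)$. These at most $4s$ sets cover $V$.

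*Part 1.* By (A) we may take bags of bounded size. Lemma 3.3 then splits $V$ into $s^{O(1)}$ classes with the same winners. The winners determine a strict order except for its last two entries.

*Part 2.* By (B) and Lemma 3.4, after enlarging $a$, we may assume that every torso is $g$-clean once at most $a$ nodes are deleted. Adhesion sets are cliques of torsos, so they have at most $a+3$ nodes. By Lemma 2.4 it suffices to cover $V$ by $s^{O(1)}$ zones. Lemma 3.3 covers each $Y_C$ by $p^{2a+6}$ zones.

Fix $t\in W$. Let $A$ be the deleted set and $J$ the remaining $g$-clean part of the torso. Let $G'$ arise from $G$ by deleting the edges incident with $A$, and let $d'$ be its distance. Single nodes are zones. By Parts 1 and 3 of Lemma 3.3 it therefore suffices to cover $Y_t\setminus A$ by $s^{O(1)}$ zones of $G'$.

The bags containing a node $v\notin\beta(t)$ lie in one component of $T-t$. Let $Q(v)$ be the adhesion set between $t$ and this component, with $A$ removed. It is a clique of $J$, so it has at most three nodes. For each clique $Q$ of $J$, including the empty one, put

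$$U_Q=\{v\in Y_t\setminus\beta(t):Q(v)=Q\}.$$

The set $U_Q$ contains no demand node, and in $G'$ its nodes are screened by $Q$. By Lemma 3.3 it splits into at most $p^3$ classes with the same winners in $G'$. Number these classes. For $j\le p^3$, let $R_j$ contain one representative of the $j$-th class of every $U_Q$ that has such a class.

Form a network $J_j$ on $V(J)\cup R_j\cup S$. It has the edges of $J$, and each $v\in(R_j\cup S)\setminus\beta(t)$ is joined to the nodes of $Q(v)$. The length of an edge is the $d'$-distance between its ends. The edge is omitted if this distance is infinite.

For $x\in V(J)\cup R_j$ and $u\in S$, the distance in $J_j$ equals $d'(x,u)$. It is not smaller, by the triangle inequality. Conversely, a shortest path from $x$ to $u$ in $G'$ meets $V(J)$. Its first node there is $x$ or lies in $Q(x)$, and its last is $u$ or lies in $Q(u)$. Two consecutive visits to $V(J)$ are joined by an edge of $G$ or lie in a common adhesion set, so they are adjacent in $J$. This gives a path of the same length in $J_j$.

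The nodes of $R_j$ can be added to the embedding of $J$ without crossings. Indeed, each triangle receives at most one, which is drawn in its face, and a node with at most two neighbours is drawn beside an edge or a node. The demand nodes add at most $3s$ edges, each needing at most one handle. Hence $J_j$ has Euler genus at most $g+6s$.

By Theorem 2.5, $J_j$ is covered by $(g+6s+1)^2s^6$ zones. Restrict them to $V(J)\cup R_j$ and replace every representative by its class. The resulting sets are zones of $G'$. Taken over all $j\le p^3$, they cover $Y_t\setminus A$. □

Since $K_7$ is a minor of $\Gamma_{18}$ [22], the graphs without a $K_7$ minor have base $2$. Ring blowups have no $K_8$ minor [4], so for the graphs without a $K_8$ minor the base exceeds $2.21$.

The linear dependence on $h$ in Part 3 cannot be improved. For the graphs without a $K_h$ minor, where $h\ge13$, Lemma 3.5 with $k=\lfloor(h-5)/8\rfloor$ gives $\liminf_s f_{\mathcal C}(s)^{1/s}\ge2k/e$.

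## 4 Extension to $N/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$

We now allow $N$ facilities and demand weights with $q$ distinct values. Each of these two parameters multiplies the base.

**Theorem 4.1**

1. *If the demand weights take at most $q$ values, then sets of at most $N$ points in a network of Euler genus $g$ have at most $\bigl((g+1)^2s^6\bigr)^N(2qN)^s$ orders. If a fixed $\Gamma_t$ is excluded as a minor, they have at most $s^{O(N)}(2qN)^s$ orders.*
2. *Let $q$ distinct positive values be given, and let $s=2qNn\ge3$. There is a planar network with these demand weights in which sets of $N$ nodes have at least*
$$\frac{s!}{(n!)^{2qN}}\ \ge\ \frac{(2qN)^s}{(s+1)^{2qN}}$$
*strict orders.*

**Proof.** By Lemma 2.4 we need only count strict orders of sets $X=\{x_1,\dots,x_N\}$ of nodes, with repetitions allowed. Cover the nodes by zones, using Theorem 2.5 or the proof of Theorem 3.1. Fix a zone for each $x_j$.

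Suppose that an initial part of the order is known, and let $R$ be the set of demand nodes not yet listed. Let $u$ come next, and let $x_j$ be a facility closest to $u$. Every other $v\in R$ with $w_v=w_u$ satisfies

$$d(u,x_j)=d(u,X)<d(v,X)\le d(v,x_j).$$

Given $j$ and $w_u$, Lemma 2.4 leaves at most two choices for $u$. Each position thus has at most $2qN$ possibilities, which proves Part 1.

For Part 2 let $F$ be a path made of $N$ consecutive sections. A section has a centre and two arms of $qn$ nodes each. Going outwards along an arm, assign the largest weight to $n$ nodes, the next largest to the following $n$ nodes, and so on. This divides the $s$ arm nodes into $2qN$ chains, each ordered outwards. The chains have $m=s!/(n!)^{2qN}$ interleavings. Let $r_i(u)$ be the position of $u$ in the $i$-th.

Put $\psi_i=0$ at the centres and $\psi_i(u)=(\rho+r_i(u))/w_u$ elsewhere. For large $\rho$, every $\psi_i$ increases strictly along each arm. Give an edge $uv$ within a section the length $|\psi_i(u)-\psi_i(v)|$, and make the edges between sections longer than all values of $\psi_i$. The distance from $u$ to the nearest centre is then $\psi_i(u)$. Multiply the $i$-th length function by a suitable $\varepsilon_i>0$ and form the stack.

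Attach a leaf at distance $m-i+1$ to each centre of $F_i$, and let $X_i$ be the set of these $N$ leaves. By Lemma 2.1, $d(u^1,X_i)=m+\varepsilon_i\psi_i(u)$. For each arm node $u$, place the demand $w_u$ on a leaf attached to $u^1$ at distance $P/w_u-m$, where $P$ is large. All other nodes have weight zero. The weighted distance from this leaf to $X_i$ is

$$P+\varepsilon_i\bigl(\rho+r_i(u)\bigr).$$

The network is planar, and the sets $X_i$ have $m$ different strict orders. Finally, $m$ is the largest of at most $(s+1)^{2qN}$ multinomial coefficients whose sum is $(2qN)^s$. □

For fixed $q$ and $N$, the lower bound extends to all $s$ with the loss of a constant factor, by adding demand nodes. The case $n=1$ shows that all $s!$ permutations can occur in a planar network when $s=2qN$. This happens with one facility and $s/2$ distinct weights, and also with equal weights and $s/2$ facilities. For strictly monotone $\lambda$, no permutation can then be dropped from (1).

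## 5 Conclusions

We have measured the subdivision of [14] by the number of classical median functions that it produces. For fixed $q$ and $N$, planar networks allow the $s!$ permutations to be reduced to $(2qN)^s$, up to a polynomial factor, and in the worst case no further. For one facility and equal weights, an upper bound of $s^{O(1)}2^s$ holds in precisely those minor-closed classes that omit a shallow vortex grid.

Two questions remain open. For one facility in unweighted planar networks, the polynomial factor lies between $s$ and $s^6$, and we have not determined it. For the minors of shallow vortex grids, we know that the base is finite and at least $24^{1/4}$, but not its value.
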